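# Lower Bound Bayesian Networks With Random Tables – The Ignorance State Has a Phase Transition, Exact Bounds Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound Bayesian network (LBBN) bounds the probabilities in a credal network by adding one ignorance state to each node. We ask how accurate this is on large networks with random tables. Let every node have $s$ states and at most $k$ parents, and let every row be uniformly random with degree of ignorance $\varepsilon$. We determine the largest expected width of the LBBN interval over all graphs. It is of order $\varepsilon$, $\sqrt\varepsilon$ or $1$ according as $k(s-1)^2$ is less than, equal to or greater than $s^2-s+1$. We then prove that the exact interval has no such transition. Its expected width is $O(\varepsilon)$ on every graph of bounded in-degree, whatever the number of nodes, the depth or the treewidth. For small $\varepsilon$, the exact bounds can also be estimated to any fixed mean accuracy in time independent of the size of the network.

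## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table per node. Since the tables are seldom known exactly, one may specify only lower bounds on their entries. For instance, if $m_x$ of $m$ observations favor state $x$, the imprecise Dirichlet model [Walley, 1996] with hyperparameter $d$ gives

$$\underline P(x)=\frac{m_x}{d+m}=(1-\varepsilon)\frac{m_x}{m},\qquad \varepsilon=\frac d{d+m}.$$

The unassigned mass $\varepsilon$ is the *degree of ignorance*. As the tables range over all choices that respect the lower bounds, the probability of an event ranges over its *exact interval*.

Andrade and Sick [2009] enclose this interval by moving the unassigned mass to an extra state $N$ and running ordinary inference. The width of the resulting interval for a node is the probability that the node is in state $N$. They test these *lower bound Bayesian networks* on random instances with ten nodes, find small errors, and recommend the method for large networks.

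What happens to the mass of $N$ when such random instances become large? And if it grows, does this reflect real imprecision or only the method? We answer both questions.

- **The LBBN has a sharp transition.** Its expected width is $O(\varepsilon)$ on all graphs only if $k=1$ or $s=k=2$. For binary nodes with three parents it reaches about $\sqrt{5\varepsilon}$. In every other case it reaches a positive constant, however small $\varepsilon$ is. The worst graphs are polytrees.
- **The exact interval has none.** For all $s$ and $k$, its expected width is $O(\varepsilon)$ uniformly over all graphs. This holds although all rows are perturbed at once, with full knowledge of the tables. It is our main result.
- **Exact bounds are local.** For small $\varepsilon$, they can be estimated with mean error $O(\varepsilon^2)$ in time polynomial in $1/\varepsilon$ and independent of the size of the graph.

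Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves the three statements. Section 5 gives numerical values, and Section 6 concludes.

## 2 RELATED WORK

Our networks are credal networks with $\varepsilon$-contaminated rows [Cozman, 1997]. Inference in credal networks is NP-hard even on polytrees [de Campos and Cozman, 2005]. The approximation scheme of Mauá et al. [2012] requires bounded treewidth. More recent outer approximations use probabilistic circuits [Wijk et al., 2022] or belief functions on chains [Sangalli et al., 2025].

Henrion et al. [1996] observed experimentally that Bayesian networks are often insensitive to errors in their tables. Chan and Darwiche [2002] bound the effect of changing one parameter. When all rows change, no bound independent of the size can hold for all tables: a chain of $n$ nodes that copy their parents has width $1-(1-\varepsilon)^n$.

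Bounds that do not depend on the size usually rest on contraction. Polyanskiy and Wu [2017] and Makur and Singh [2023] control influence by a percolation probability built from contraction coefficients of the tables. Dobrushin-type arguments sum, over directed paths, the products of edge strengths. Here the strength of an edge is the largest total variation distance between two rows that differ only in that parent (see [Leonelli et al., 2024]). In a uniformly random binary table an edge has mean strength at least $1/3$, so with three parents per node the mean path sum can already diverge. We know of no earlier size-independent bound for random tables that covers every in-degree.

Our analysis of $N$ is related to the annealed analysis of random Boolean networks [Derrida and Pomeau, 1986]. A similar unknown state is used in perfect sampling [Bušić et al., 2013].

For the exact interval we borrow an idea from the study of noisy random quantum circuits, namely to expand an expectation into uncorrelated terms and compute second moments [Aharonov et al., 2023; Mele et al., 2024]. Mele et al. show in this way that such circuits forget their early layers on any architecture. We must also maximize over perturbations of every node that depend on the random tables. This requires summing square roots of second moments over all sets of nodes, which is the purpose of Lemmas 2 and 3.

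## 3 NETWORKS WITH RANDOM LOWER BOUNDS

### 3.1 DEFINITION OF THE MODEL

Let $G$ be a finite directed acyclic graph with node set $V$. Every node $v$ has $s\ge2$ states and a set $\Pi(v)$ of at most $k$ parents, where $k\geq 1$. For $A\subseteq V$, let $\Pi(A)$ be the union of the parent sets of its members.

For each node $v$ and parent configuration $\pi$ we are given a probability vector $\theta_v(\cdot|\pi)$, called a *row*. With $0<\varepsilon<1$, the lower bounds are $\underline P(x|\pi)=(1-\varepsilon)\theta_v(x|\pi)$. The Bayesian networks that respect them have rows

$$(1-\varepsilon)\theta_v(\cdot|\pi)+\varepsilon\,a_v(\cdot|\pi),$$

where the $a_v(\cdot|\pi)$ are arbitrary probability vectors. We write $P_a$ for the joint distribution. The *exact width* of an event $B$ is

$$w(B)=\max_aP_a(B)-\min_aP_a(B).$$

For a single node $X$ we have $w(X=x)\ge\varepsilon$, as is seen by varying only the table of $X$.

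In the LBBN each node $X$ becomes a node $X'$ with an extra state $N$. Given a parent configuration, an ordinary state $x$ receives the minimum of $\underline P(x|\pi)$ over all $\pi$ obtained by replacing each $N$ with an ordinary state. The remaining mass goes to $N$. Andrade and Sick show that the interval from $P(X'=x)$ to $P(X'=x)+P(X'=N)$ contains the exact interval.

The tables are *uniformly random* if the rows are independent and uniform on the probability simplex. This choice of distribution is ours, and it is not meant to reproduce the generator of Andrade and Sick. We write $\mathbb E$ for the mean over the tables and $\|Y\|=(\mathbb EY^2)^{1/2}$.

Our results on exact bounds need only that the rows are independent and that every entry satisfies

$$\mathbb E\,\theta_v(x|\pi)=\frac1s,\qquad \mathbb E\,(s\,\theta_v(x|\pi)-1)^2\le\sigma^2:=\frac{s-1}{s+1}.\tag{1}$$

Uniformly random tables satisfy (1) with equality. Condition (1) also holds if we start from *arbitrary* rows with $\sum_x\theta(x)^2\le 2/(s+1)$ and shuffle the entries of each row independently.

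Andrade and Sick allow *prognostic* evidence, where all parents of an observed node are observed. Conditioning on it just deletes the observed nodes and selects the matching rows of the other tables. What remains is a network of the same kind, so all results below cover this case.

### 3.2 EXAMPLE

Let a binary node $X$ have $k$ binary parents, all of them roots, and let the tables be uniformly random. We compute both widths to first order in $\varepsilon$.

In the LBBN each parent is in state $N$ with probability $\varepsilon$. It passes this state on with probability equal to the distance between two independent uniform numbers, which has mean $1/3$. The expected width is therefore $\varepsilon(1+k/3)$.

In the exact computation, the difference between the two rows is first averaged over the configurations $y$ of the other parents. This average has mean square $\frac16\,\mathbb E\sum_yP(y)^2=\frac16(\frac23)^{k-1}$. The expected width is thus at most

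$$\varepsilon\Big(1+k\sqrt{\tfrac16(\tfrac23)^{k-1}}\Big)<\varepsilon\,(1+0.91)\qquad\text{for every }k.$$

So one layer multiplies the LBBN's ignorance by $k/3$, while cancellation keeps the exact factor below one. We will see that the second effect survives shared ancestors and all higher orders in $\varepsilon$.

## 4 MAJOR PROPERTIES

### 4.1 WIDTH OF THE LBBN INTERVAL

Define

$$g_j=\frac{s}{1+(s-1)s^j},\qquad \lambda=k(1-g_1)=\frac{k(s-1)^2}{s^2-s+1},$$

$$\Psi_0(\eta)=1-\sum_{j=0}^k\binom kj\eta^j(1-\eta)^{k-j}g_j,\qquad \Psi=\varepsilon+(1-\varepsilon)\Psi_0 .$$

Let $\mathcal P_h$ be the polytree of depth $h$ in which one sink has $k$ parents, each of them has $k$ parents of its own, and so on.

**Theorem 1.** *Let the tables be uniformly random. The supremum of $\mathbb E\,P(X'=N)$ over all graphs of in-degree at most $k$ and all nodes $X$ is the unique fixed point $\eta(\varepsilon)$ of $\Psi$ in $[0,1]$. It is approached at the sink of $\mathcal P_h$ as $h\to\infty$. As $\varepsilon\to0$:*

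1. *If $\lambda<1$, that is, $k=1$ or $s=k=2$, then $\eta(\varepsilon)\sim\varepsilon/(1-\lambda)$.*
2. *If $\lambda=1$, that is, $s=2$ and $k=3$, then $\eta(\varepsilon)\sim\sqrt{5\varepsilon}$.*
3. *If $\lambda>1$, then $\eta(\varepsilon)$ tends to the positive fixed point $\eta_0$ of $\Psi_0$. Depth $O(\log(1/\varepsilon))$ suffices to reach $\eta_0/2$.*

*Proof.* The joint distribution of the LBBN has one factor per node, and the factors are independent. Its mean is therefore the product of the mean factors.

An entry of a row exceeds $t$ with probability $(1-t)^{s-1}$. So the minimum of $s^j$ independent entries has mean $1/(1+(s-1)s^j)$. Hence, if $j$ parents are in state $N$, the mean probability of avoiding $N$ is $(1-\varepsilon)g_j$, whatever the states of the other parents. Under the mean distribution, the indicators $I_v$ of state $N$ can thus be generated as

$$I_v=\mathbf 1\big[U_v>(1-\varepsilon)g_{J_v}\big],\qquad J_v=\sum_{u\in\Pi(v)}I_u,$$

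with independent $U_v$ uniform on $[0,1]$.

With $t=(s-1)s^j\ge1$ we have

$$g_j-g_{j+1}=\frac{s(s-1)\,t}{(1+t)(1+st)},$$

which is positive and strictly decreasing in $t\geq1$. So $g$ is decreasing and strictly convex. It follows that $\Psi_0$ and $\Psi$ are increasing and concave, and strictly concave if $k\ge2$. Since $\Psi(0)>0$ and $\Psi(1)<1$, the fixed point is unique. Also, every $I_v$ is a nondecreasing function of the $U$'s.

Next we show that dependence between parents can only lower $\mathbb EI_v$. This is a standard comparison for associated variables [Denuit et al., 2001]. Replace the parent indicators one at a time by independent copies $I_u^*$. If $R$ is the current sum of the other indicators, then

$$\mathbb E\,g_{I_u+R}-\mathbb E\,g_{I^*_u+R}=\operatorname{Cov}(I_u,\ g_{R+1}-g_R)\ge0 .$$

The inequality is that of Harris [1960]: nondecreasing functions of independent variables are nonnegatively correlated.

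Consequently, if all parents of $v$ satisfy $\mathbb EI_u\le\eta$, then $\mathbb EI_v\le\Psi(\eta)$. Induction in topological order gives $\mathbb EI_v\le\eta(\varepsilon)$ for all $v$. In $\mathcal P_h$ the parents of a node are independent. The value at the sink is then the iterate $\Psi^{h+1}(0)$, which increases to $\eta(\varepsilon)$.

For the three cases, note that $\Psi_0(0)=0$ and $\Psi_0'(0)=\lambda$. If $\lambda<1$, concavity gives $\eta(\varepsilon)\le\varepsilon/(1-\lambda)$, and linearizing $\Psi_0$ at zero gives the asymptotics.

If $s=2$ and $k=3$, then $\Psi_0(\eta)=\eta-\eta^2/5-\eta^3/45$. The fixed point equation becomes $(1-\varepsilon)(\eta^2/5+\eta^3/45)=\varepsilon(1-\eta)$, which gives the second case.

If $\lambda>1$, then $\Psi_0$ has exactly one positive fixed point $\eta_0$. Since $\Psi\ge\Psi_0$, we have $\eta(\varepsilon)\ge\eta_0$. Every limit point of $\eta(\varepsilon)$ is fixed by $\Psi_0$, so it equals $\eta_0$. Finally, strict concavity gives a constant $c>1$ with $\Psi(\eta)\ge c\eta$ on $[0,\eta_0/2]$, and the iteration starts from $\Psi(0)=\varepsilon$. □

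### 4.2 WIDTH OF THE EXACT INTERVAL

Put $K=\sqrt{(s+1)s^{k+1}}$.

**Theorem 2.** *Assume independent rows satisfying (1). For every graph of in-degree at most $k$, every $\varepsilon$, and every event $B$ that depends on a set $Q$ of $q$ nodes,*

$$\|w(B)\|\le2000\,K\,s^{q/2}\,\varepsilon .$$

We have not optimized the constant. Appendix A.2 shows that exponential growth in $k$ cannot be avoided.

We first expand $P_a(B)$ around the uniform distribution. Let $\langle\cdot\rangle$ be the uniform average over configurations $x$ of all nodes, and put

$$\varphi_v(x)=s\,\theta_v(x_v|x_{\Pi(v)})-1,\qquad \psi_v(x)=s\,a_v(x_v|x_{\Pi(v)})-1 .$$

Both functions average to zero over $x_v$, and $P_a(B)=\big\langle\mathbf 1_B\prod_v(1+(1-\varepsilon)\varphi_v+\varepsilon\psi_v)\big\rangle$. Multiplying out gives

$$P_a(B)=\sum_{W\subseteq V}\sum_{A\subseteq W}t(A,W),\qquad t(A,W)=\varepsilon^{|A|}(1-\varepsilon)^{|W\setminus A|}\Big\langle\mathbf 1_B\prod_{v\in A}\psi_v\prod_{v\in W\setminus A}\varphi_v\Big\rangle.\tag{2}$$

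Call $W$ a *cluster* if $W\subseteq Q\cup\Pi(W)$. Equivalently, every node of $W$ has a directed path inside $W$ to $Q$. The *boundary* of a cluster is $\partial W=(Q\cup\Pi(W))\setminus W$.

If $W$ is not a cluster, some $x_v$ with $v\in W$ occurs only in the factor of $v$, so $t(A,W)=0$. For $r\ge0$, let $F_{A,r}$ be the sum of $t(A,W)$ over all clusters $W\supseteq A$ with $|W|\ge r$. Put $\alpha=\sigma^2/s$, and note that $\alpha\le1/6$.

**Lemma 1.** *With the sum taken over the same clusters,*

$$\Big\|\max_a|F_{A,r}|\Big\|\le s^{q/2}(K\varepsilon)^{|A|}\Big(\sum_W\alpha^{|W|}s^{-|\partial W|}\Big)^{1/2}.$$

*Proof.* Let $D=Q\cup A\cup\Pi(A)$, so that $|D|\le q+(k+1)|A|$. Let $H(x_D)$ be the average of

$$\sum_W(1-\varepsilon)^{|W\setminus A|}\prod_{v\in W\setminus A}\varphi_v$$

over the coordinates outside $D$. Then $F_{A,r}=\varepsilon^{|A|}\langle\mathbf 1_B\,H\prod_{v\in A}\psi_v\rangle$, and $H$ does not depend on $a$.

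The average of $\psi_v^2$ over $x_v$ is at most $s-1$. Averaging in reverse topological order gives $\langle\prod_{v\in A}\psi_v^2\rangle\le(s-1)^{|A|}$. By the Cauchy–Schwarz inequality,

$$\max_a|F_{A,r}|^2\le\varepsilon^{2|A|}(s-1)^{|A|}\langle H^2\rangle.\tag{3}$$

To compute $\mathbb E\langle H^2\rangle$, take uniform configurations $x,x'$ that agree on $D$ and are otherwise independent. The terms for two different clusters are uncorrelated, because some table occurs in only one of them and $\mathbb E\varphi_v=0$.

For a single cluster $W$, we must average $\prod_{v\in W\setminus A}\mathbb E[\varphi_v(x)\varphi_v(x')]$ over $x,x'$. Different rows are independent, so this product vanishes unless $x$ and $x'$ agree on $\Pi(W\setminus A)$. In that case they agree on

$$D\cup\Pi(W\setminus A)=W\cup\partial W.$$

In particular $x_v=x'_v$ for all $v\in W$, so each factor lies in $[0,\sigma^2]$. The agreement has probability $s^{|D|-|W|-|\partial W|}$. Hence

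$$\mathbb E\langle H^2\rangle\le\sigma^{-2|A|}s^{|D|}\sum_W\alpha^{|W|}s^{-|\partial W|}.$$

Insert this in (3) and use $(s-1)/\sigma^2=s+1$. □

The weights in Lemma 1 are percolation probabilities. To leave room for Section 4.3 we enlarge $\alpha$ slightly. Put

$$\tau=1.01,\qquad \beta=\tau\alpha+\frac1s<1,\qquad \omega(T)=\big((\tau\alpha)^{|T|}\beta^{|\partial T|}\big)^{1/2}.$$

**Lemma 2.** *For every cluster $T$, the sum of $(\tau\alpha)^{|W|}s^{-|\partial W|}$ over all clusters $W\supseteq T$ is at most $\omega(T)^2$.*

*Proof.* Label the nodes independently: *open* with probability $\tau\alpha$, *closed* with probability $1/s$, and *blank* otherwise. The term for $W$ is the probability that all of $W$ is open and all of $\partial W$ is closed.

On this event, $W$ is exactly the set of nodes with a directed path of open nodes to $Q$. So the events for different $W$ are disjoint. If $W\supseteq T$, then $\partial T\subseteq W\cup\partial W$. Each event therefore implies that $T$ is open and that no node of $\partial T$ is blank. This has probability $\omega(T)^2$. □

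Let $\mathcal T(A)$ be the set of inclusion-minimal clusters containing $A$. Every cluster containing $A$ contains a member of $\mathcal T(A)$. Also, $\alpha^{|W|}\le\tau^{-r}(\tau\alpha)^{|W|}$ when $|W|\ge r$. Lemmas 1 and 2 and the subadditivity of the square root now give

$$\Big\|\max_a|F_{A,r}|\Big\|\le s^{q/2}\,\tau^{-r/2}\,(K\varepsilon)^{|A|}\sum_{T\in\mathcal T(A)}\omega(T).\tag{4}$$

The last step is a counting bound that holds on every graph. It is proved by induction in Appendix A.1.

**Lemma 3.** *If $0<\delta\le1/2000$, then*

$$\sum_{A\ne\emptyset}\delta^{|A|}\sum_{T\in\mathcal T(A)}\omega(T)\le40\,\delta .$$

*Proof of Theorem 2.* If $K\varepsilon>1/2000$, the claim follows from $w(B)\le1$. Otherwise write $P_a(B)=\sum_AF_{A,0}$. The term with $A=\emptyset$ does not depend on $a$, so $w(B)\le2\sum_{A\ne\emptyset}\max_a|F_{A,0}|$. The triangle inequality, (4) and Lemma 3 with $\delta=K\varepsilon$ give $\|w(B)\|\le80Ks^{q/2}\varepsilon$. □

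Together with $w(X=x)\ge\varepsilon$, the two theorems determine the loss of the LBBN.

**Corollary 1.** *Fix $s$ and $k$, and let the tables be uniformly random. The supremum over all graphs of the ratio of expected LBBN width to expected exact width is $\Theta(1)$, $\Theta(\varepsilon^{-1/2})$ or $\Theta(\varepsilon^{-1})$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$.*

Theorem 2 also applies beyond prognostic inference.

**Corollary 2.** *Let the tables be uniformly random, let $e$ be fixed evidence on any $\ell$ nodes, and let $p>0$. With probability at least $1-p$, the exact interval for $P(X=x|e)$ has width at most $C\varepsilon$, where $C$ depends only on $s,k,\ell,p$.*

*Proof.* We may assume $\varepsilon\le1/2$. The width is at most $(w(X=x,e)+w(e))/\min_aP_a(e)$. By Theorem 2 and Markov's inequality, the numerator is $O(\varepsilon)$ with probability at least $1-p/2$.

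An entry is below $u$ with probability at most $(s-1)u$. Take $u=p/(2\ell s^{k+1})$. With probability at least $1-p/2$, all entries $\theta_v(e_v|\pi)$ of the observed nodes are at least $u$. Then $P_a(e)\ge(u/2)^\ell$ for every $a$. □

### 4.3 COMPUTATIONAL COMPLEXITY

We count arithmetic operations and assume direct access to the parents and the table of each node.

**Theorem 3.** *Fix $s,k,q$. Assume the hypotheses of Theorem 2 and $K\varepsilon\le1/2000$. Both ends of the exact interval of $B$ can be estimated deterministically*

1. *with root mean square error $O(\varepsilon^2)$ in $\varepsilon^{-O(1)}$ operations, and*
2. *with root mean square error at most $\Delta$, for any $0<\Delta<1/2$, in $\exp(\Delta^{-O(1)})$ operations.*

*The implied constants do not depend on the graph.*

*Proof.* A cluster with fewer than $r$ nodes can be explored from $Q$ by asking of at most $q+kr$ nodes whether they belong to it. So there are at most $2^{q+kr}$ such clusters. Each term of (2) for such a cluster is an average over at most $s^{q+kr}$ configurations.

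We have $\mathcal T(\emptyset)=\{\emptyset\}$ and $\omega(\emptyset)\le1$. By (4) and Lemma 3, discarding all clusters with at least $r$ nodes causes an error, maximized over $a$, of norm at most

$$\sum_A\Big\|\max_a|F_{A,r}|\Big\|\le s^{q/2}\tau^{-r/2}(1+40K\varepsilon)\le2s^{q/2}\tau^{-r/2}.\tag{5}$$

For the second claim, take $r=O(\log(1/\Delta))$ so that (5) is at most $\Delta$. The truncated sum involves $\Delta^{-O(1)}$ rows of $a$ and is affine in each. Its extrema are found by trying all choices of point masses for these rows.

For the first claim, take $r=O(\log(1/\varepsilon))$ with $\tau^{-r/2}\le\varepsilon^2$, and discard also all terms with $|A|\ge2$. For these terms $(K\varepsilon)^{|A|}\le(2000K\varepsilon)^2\,2000^{-|A|}$. So (4) and Lemma 3 with $\delta=1/2000$ give

$$\sum_{|A|\ge2}\Big\|\max_a|F_{A,0}|\Big\|\le s^{q/2}(2000K\varepsilon)^2/50 .$$

What remains is affine in all of $a$ jointly. Its coefficients take $\varepsilon^{-O(1)}$ operations to compute, and it is optimized row by row. □

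Unlike the LBBN, these estimates are not outer approximations for every choice of tables. By Markov's inequality, widening them by $p^{-1/2}$ times the error bound makes them outer approximations with probability at least $1-p$.

## 5 NUMERICAL VALUES

Table 1 evaluates Theorem 1 for small $s$ and $k$. The entries come from the fixed point equation, not from simulations.

Table 1: Largest Expected Width of the LBBN Interval as $\varepsilon\to0$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $s=2$ | $3\varepsilon/2$ | $3\varepsilon$ | $\sqrt{5\varepsilon}$ | 0.749 |
| $s=3$ | $7\varepsilon/3$ | 0.475 | 0.916 | 0.978 |
| $s=4$ | $13\varepsilon/4$ | 0.825 | 0.974 | 0.994 |

The transition is hard to see in small networks. For $s=4$, $k=2$ and $\varepsilon=0.01$, the expected width at the sink of $\mathcal P_h$ is 0.04 with 7 nodes, 0.14 with 63 nodes and 0.50 with 2047 nodes. Good accuracy on ten nodes therefore says little about large networks.

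## 6 CONCLUSIONS

On uniformly random tables, the LBBN is within a constant factor of the exact width in expectation, on all graphs, precisely when nodes have at most one parent, or are binary and have at most two. In all other cases the ratio is unbounded, and the method is the cause. The exact width stays proportional to the local degree of ignorance on every graph of bounded in-degree, and for small ignorance the exact bounds are determined locally.

The constants in Theorems 2 and 3 are large, so the algorithms are of theoretical interest only. It remains open whether a polynomial-time method can be an outer approximation on every input, as the LBBN is, and still have expected width $O(\varepsilon)$ on all graphs of bounded in-degree.

## References

- D. Aharonov, X. Gao, Z. Landau, Y. Liu, U. Vazirani (2023). A polynomial-time classical algorithm for noisy random circuit sampling. *STOC*.
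- D. Andrade, B. Sick (2009). Lower bound Bayesian networks – an efficient inference of lower bounds on probability distributions in Bayesian networks. *UAI*. arXiv:1205.2665.
- A. Bušić, J. Mairesse, I. Marcovici (2013). Probabilistic cellular automata, invariant measures, and perfect sampling. *Adv. Appl. Probab.* 45.
- H. Chan, A. Darwiche (2002). When do numbers really matter? *JAIR* 17.
- F. G. Cozman (1997). Robustness analysis of Bayesian networks with local convex sets of distributions. *UAI*.
- C. P. de Campos, F. G. Cozman (2005). The inferential complexity of Bayesian and credal networks. *IJCAI*.
- M. Denuit, J. Dhaene, C. Ribas (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28.
- B. Derrida, Y. Pomeau (1986). Random networks of automata: a simple annealed approximation. *Europhys. Lett.* 1.
- T. E. Harris (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
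- M. Henrion et al. (1996). Why is diagnosis using belief networks insensitive to imprecision in probabilities? *UAI*.
- R. Latała, K. Oleszkiewicz (1995). A note on sums of independent uniformly distributed random variables. *Colloq. Math.* 68.
- M. Leonelli, J. Q. Smith, S. K. Wright (2024). The diameter of a stochastic matrix: a new measure for sensitivity analysis in Bayesian networks. arXiv:2407.04667.
- A. Makur, J. Singh (2023). Doeblin coefficients and related measures. arXiv:2309.08475.
- D. D. Mauá, C. P. de Campos, M. Zaffalon (2012). Updating credal networks is approximable in polynomial time. *Int. J. Approx. Reason.* 53.
- A. A. Mele et al. (2024). Noise-induced shallow circuits and the absence of barren plateaus. arXiv:2403.13927.
- Y. Polyanskiy, Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer.
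- M. Sangalli, T. Krak, C. de Campos (2025). Towards conservative inference in credal networks using belief functions: the case of credal chains. *ISIPTA*.
- P. Walley (1996). Inferences from multinomial data: learning about a bag of marbles. *J. R. Stat. Soc. B* 58.
- H. Wijk, B. Wang, M. Kwiatkowska (2022). Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. arXiv:2205.05793.

## A Appendix

### A.1 PROOF OF LEMMA 3

Put $\rho=\sqrt{\tau\alpha/\beta}$, $\gamma=\sqrt\beta$ and $z=20\delta\le0.01$. Then $\omega(T)=\rho^{|T|}\gamma^{|T\cup\partial T|}$.

*A numerical inequality.* Let $\mu=1/\big(e\ln\frac1{1.01\gamma}\big)$, so that $b(1.01\gamma)^b\le\mu$ for all $b\ge0$.

- For $s=2$ we have $\alpha=1/6$, which gives $\rho<0.502$ and $\mu<1.921$.
- For $s\ge3$ we have $\beta<0.502$ and $\rho^2=\tau\sigma^2/(1+\tau\sigma^2)<0.503$, which gives $\rho<0.71$ and $\mu<1.1$.

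In both cases $\rho/20+1.0005\,\rho\mu<1$. Since $(1+z)^b-1\le bz(1+z)^b$, every integer $b\ge0$ satisfies

$$\gamma^b\big((1+z)^b-1\big)\le\mu z\tag{6}$$

and therefore

$$\rho\gamma^b\Big[\delta+(1+\delta)\big((1+z)^b-1\big)\Big]\le\rho\delta+(1+\delta)\rho\mu z\le z.\tag{7}$$

*Encoding the pairs.* Fix an order of $V$. Let $A\ne\emptyset$ and $T\in\mathcal T(A)$. We explore $T$ as follows. Initially the nodes of $Q$ are *seen*, and those of the nonempty set $Q\cap T$ are *pending*. While some node is pending, remove the first pending node $u$ from the pending set. Let $Y_u$ be the set of its parents not yet seen. Mark them as seen, and make $C_u=Y_u\cap T$ pending.

Every node of $T$ has a path in $T$ to $Q$, so each is processed exactly once. At the end the seen nodes are $T\cup\partial T$. Hence

$$\delta^{|A|}\omega(T)=\gamma^q\prod_{u\in T}\rho\,\gamma^{|Y_u|}\,\delta^{\mathbf 1[u\in A]}.\tag{8}$$

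If $C_u=\emptyset$, then $T\setminus\{u\}$ is still a cluster, since each of its nodes lies in $Q$ or in some $C_{u'}$ with $u'\ne u$. By minimality of $T$, this forces $u\in A$.

The pair $(A,T)$ is thus determined by the initial pending set and a sequence of choices. Each choice selects a subset $C_u\subseteq Y_u$ and decides whether $u\in A$, where $u\in A$ is compulsory if $C_u=\emptyset$. The node $u$ and the set $Y_u$ are determined by the earlier choices. We give each choice the weight of its factor in (8).

*Induction.* We claim that from any state with $m$ pending nodes, the total weight of all ways to finish is at most $z^m$. We use induction on $m$ plus the number of unseen nodes, which decreases at every step.

For $m=0$ the total is $1$. For $m\ge1$, let $b=|Y_u|$ for the next node $u$. By the inductive assumption and (7), the total is at most

$$\rho\gamma^b\Big[\delta z^{m-1}+(1+\delta)\sum_{c=1}^b\binom bcz^{m-1+c}\Big]\le z^m .$$

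Finally, sum over the nonempty initial subsets of $Q$. By (6), the sum in the lemma is at most $\gamma^q((1+z)^q-1)\le\mu z\le40\delta$. □

### A.2 DEPENDENCE ON THE IN-DEGREE

**Proposition 1.** *Let $s=2$ and let the tables be uniformly random. For every $h\geq0$ there is a graph of in-degree at most $7h+1$ with a node $X$ such that $\lim_{\varepsilon\to0}\mathbb E\,w(X=1)/\varepsilon\ge1.04^h$.*

*Proof.* For a fixed graph, $P(X=1)$ is a polynomial in the parameters $\theta_v(1|\pi)$, and each parameter may vary in an interval of length $\varepsilon$. So the limit equals

$$S=\mathbb E\sum_{v,\pi}\left|\frac{\partial P(X=1)}{\partial\theta_v(1|\pi)}\right|.$$

Let $G_0$ be a single node, so that $S(G_0)=1$. To build $G_{h+1}$, take eight copies of $G_h$ with sinks $u_1,\dots,u_8$, and add a new sink $X$ with these eight parents. Also make $u_1,\dots,u_{i-1}$ parents of every node in copy $i$. By induction, $G_h$ has in-degree at most $7h+1$.

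Fix a configuration $y$ of $u_1,\dots,u_{i-1}$. The rows of copy $i$ that match $y$ form uniformly random tables on $G_h$. The derivative of $P(X=1)$ with respect to one of these rows is the product of $P(y)$, the corresponding derivative of $P(u_i=1|y)$, and

$$D_i(y)=P(X=1|y,u_i=1)-P(X=1|y,u_i=2).$$

These three factors depend on disjoint sets of rows and are therefore independent.

Given all tables except that of $X$, the quantity $D_i(y)$ is a difference of two weighted averages, each of $2^{8-i}$ independent uniform numbers. It is centered and has variance at least $2^{i-8}/6$. Latała and Oleszkiewicz [1995] show that every linear combination $Z$ of independent centered uniform variables satisfies $\mathbb E|Z|\ge\sqrt{2/\pi}\,(\mathbb EZ^2)^{1/2}$. Summing over $y$ and $i$ gives

$$S(G_{h+1})\ge S(G_h)\,\frac1{\sqrt{3\pi}}\sum_{j=0}^72^{-j/2}>1.04\,S(G_h).\qquad\square$$
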